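# Tied Constraints in Optimality Theory: Error Bounds for Error-Driven Learners That Hypothesize Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint Demotion learns a total ranking of N constraints with at most N(N−1)/2 errors. Tesar (1995) asked whether it can be extended to grammars with tied constraints, and suggested giving the learner every optimal description of each input. This paper determines the worst-case number of errors in that setting, for error-driven learners whose hypotheses are stratified hierarchies.

With Tesar's interpretation of ties, in which marks are pooled, the best possible bound is the Bell number B_N = (N!)^{1−o(1)}, up to a factor e^{o(N)}. Up to that factor, nothing improves on trying every partition of the constraints into strata. If each constraint assesses at most V marks, for fixed V, the best bound is (2V+1)^{N−o(N)}. With Pesetsky's interpretation and a fixed number t of tied pairs, it is (t+1)^N up to polynomial factors, so one tied pair already makes it exponential. With ties interpreted as free choice among total rankings, it is 2^N up to polynomial factors.

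The lower bounds use no complexity assumptions and allow unlimited time and memory. They hold for randomized error-driven learners on independently drawn data, and for all deterministic learners on worst-case data, provided that the hypotheses are stratified hierarchies.

# Chapter 1. Introduction

A grammar in Optimality Theory (Prince and Smolensky 1993) ranks a set of violable constraints. There are N! rankings of N constraints, so a learner might be expected to need very many corrections before finding an adequate one. Tesar (1995) showed that Constraint Demotion needs at most N(N−1)/2.

His theorem assumes that the target language comes from a total ranking. He left open whether the algorithm can be extended to targets with tied constraints (§4.6.1), and noted a related question for the ties used by Pesetsky (§4.8). This paper shows that no error-driven extension with hierarchies as its hypotheses has a polynomial error bound. It also determines what the bound becomes under each of three interpretations of ties.

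## 1.1 Hierarchies and Ties

**(1) Def.** A *system* consists of a set of inputs, a nonempty set of candidates for each input, and N constraints. Each constraint assesses a nonnegative integer number of marks to each candidate. A *hierarchy* is an ordered partition S₁ ≫ S₂ ≫ … ≫ S_r of the constraints into nonempty *strata*. A *refinement* of a hierarchy is a total ranking obtained by ordering each stratum internally.

A total ranking compares two candidates by the highest constraint on which they differ, and prefers the one with fewer marks. There are three established ways to extend this to hierarchies.

**(2) Def.** The optimal candidates for an input under a hierarchy are defined in one of the following ways.

a. *Pooled ties* (Tesar 1995, §4.5.1). Each stratum acts as one constraint, which assesses the sum of the marks assessed by its members.

b. *Local ties* (Pesetsky 1998; Broihier 1995). The strata filter the candidates in order. A stratum keeps a surviving candidate if it is optimal among the survivors under at least one total ranking of that stratum.

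c. *Permuting ties* (Anttila 1997). A candidate is optimal if it is optimal under at least one refinement of the whole hierarchy.

In each chapter below, target and hypothesis are interpreted in the same way.

## 1.2 The Learning Problem for Tied Constraints

The data take the generous form suggested by Tesar. A *datum* is an input together with all of its optimal candidates under the target.

**(3) Def.** A *learner* has a state, which includes a hypothesized hierarchy. It knows the system and receives data one at a time. It makes an *error* when the set of optimal candidates under its hypothesis differs from the observed set. It is *error-driven* if its state changes only after errors. It may be randomized, and its time and memory are unlimited.

An error-driven learner may, for instance, store every datum on which it has erred, and search all hierarchies before each revision.

**(4) Def.** Fix an interpretation of ties and a class of target hierarchies on N constraints. The *error complexity* E of the class is the infimum of the numbers e with the following property. For every system, some error-driven learner makes at most e errors in expectation, for every target in the class and every sequence of data from it.

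Hypotheses need not belong to the target class. Table 1 gives the results. The Bell number B_N is the number of partitions of a set with N elements.

**Table 1. Error Complexity**

| Ties | Restriction | E | Item |
|---|---|---|---|
| none | | at most N(N−1)/2 | Tesar (1995) |
| pooled | none | B_N · e^{±o(N)} | (9) |
| pooled | strata of size at most b, b ≥ 2 fixed | N^{(1−1/b)N} · 2^{±O(N)} | (10) |
| pooled | at most V marks per constraint, V ≥ 1 fixed | (2V+1)^{N−o(N)} | (12) |
| local | t tied pairs and no other ties, t ≥ 1 fixed | (t+1)^N · N^{±O(1)} | (14) |
| local | none | N^{N−o(N)} | (15) |
| permuting | none | between 2^N/N² and 2^{N+1}, for large N | (19) |

The gap is already large at modest sizes. A total ranking of 21 constraints is learned with at most 210 errors. With pooled ties, there is a system of 21 constraints on which every deterministic learner can be made to err more than 168 million times.

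## 1.3 Overview

Chapter 2 sets up the tools used throughout. Chapters 3, 4 and 5 treat pooled, local and permuting ties. Chapter 6 discusses earlier work and the role of the assumptions in (3).

# Chapter 2. General Tools

## 2.1 Hidden Families

The lower bounds use families of targets in which any hypothesis can be refuted by a datum that excludes at most one target. This strategy comes from Angluin's (1988, 1990) lower bounds for equivalence queries. The work of the later chapters lies in constructing the families.

**(5) Def.** A family of hierarchies is *hidden* if there is a finite set of inputs, each with a designated *default* set of candidates, such that:

a. on each input, at most one member of the family has an optimal set other than the default;

b. every hierarchy, in the family or not, has an optimal set other than the default on some input.

A hierarchy is said to *depart* on an input if its optimal set is not the default. To show that a family is hidden, it suffices to construct, for each hierarchy H, one input on which H departs and at most one member of the family departs.

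**(6) Lemma** Suppose a family of M ≥ 2 hierarchies is hidden.

a. Every deterministic learner makes at least M−1 errors on some sequence of data from some member of the family.

b. For every error-driven learner there is a member T on which it makes at least (M−1)/2 errors in expectation. Here the inputs form an infinite sequence, drawn independently and uniformly from those on which T does not depart.

*Proof*

For (a), present an input on which the current hypothesis departs, together with its default set. Do this M−1 times. By (5a), some member of the family agrees with all these data.

For (b), fix the learner's random choices. Draw an infinite stream of independent uniform inputs from the whole finite set, and label each with its default. Call the learner's run on this stream the *reference run*, defining its behavior arbitrarily wherever it is undefined. By (5b), this run almost surely contains at least M−1 errors.

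For a member T, delete from the stream all inputs on which T departs. Not all inputs are of this kind, since another member departs on some input, and T does not depart there. What remains is a stream of data from T with the stated distribution.

Suppose T departs on none of the first k inputs causing errors in the reference run. Up to the kth error, every deleted input was then a non-error, and left the learner's state unchanged. So the learner makes the same first k errors on the stream for T.

By (5a), this happens for at least M−k members. The number of errors, summed over all members, is therefore at least

(M−1) + (M−2) + … + 1 = M(M−1)/2.

Taking expectations and averaging over the M members proves (b). ∎

## 2.2 Constraint Demotion

Two of the upper bounds use Tesar's theorem. It is needed in a form whose hypotheses are total rankings (compare Boersma 2009 and Magri 2012), so the short proof is included.

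Let ρ be an unknown total ranking. A *correction* is a pair of candidates (w, l) such that ρ strictly prefers w and the current hypothesis strictly prefers l.

**(7) Lemma** There is a procedure for revising a total ranking of n constraints which receives at most n(n−1)/2 corrections.

*Proof*

Give each constraint an offset, initially 0, and rank the constraints by increasing offset, resolving equalities in a fixed way. On a correction, add 1 to the offset of the highest constraint C that distinguishes w from l.

Let pos(C) be the number of constraints above C in ρ. The inequality offset(C) ≤ pos(C) is preserved for every constraint. Indeed, let C′ be the highest constraint in ρ that distinguishes the pair. Since C′ prefers w and C prefers l, C′ is above C in ρ and below C in the hypothesis. Before the revision, therefore,

offset(C) ≤ offset(C′) ≤ pos(C′) < pos(C).

The offsets thus sum to at most n(n−1)/2. ∎

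## 2.3 Tableaux and Local Constraints

Inputs will be specified by their tableaux, that is, by listing candidates and marks. For disjoint sets of constraints P and Q, write ⟨P | Q⟩ for the tableau with two candidates α and β in which each member of P assesses one mark to β, each member of Q assesses one mark to α, and there are no other marks. Thus P prefers α and Q prefers β.

Such tableaux can be realized with the regular position grammars and local constraints of Tesar (1995, Chapter 2). For tableaux with at most q candidates, use positions p₁, …, p_q and the productions

S → p_a X_a,  X_a → p_a X_a | e  (1 ≤ a ≤ q).

Restrict GEN so that every segment is parsed and every position filled. Candidate a then parses the entire input into positions of type p_a. A segment (a, C) incurs one mark of C when it fills p_a, and no marks otherwise. A segment (a, ×) is not allowed to fill p_a, and so removes candidate a.

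Any tableau is now realized by a string listing its marks and its absent candidates. All the strings needed below have length polynomial in N.

# Chapter 3. Learning: Pooled Ties

Every lower-bound input in this chapter has two candidates, α and β, and the default is {α}. Such an input is described by an integer vector d, where d(C) is the number of marks C assesses to β minus the number it assesses to α. Write d(S) for the sum over a stratum S. Then α wins if the first nonzero stratum sum is positive, and β wins if it is negative.

## 3.1 An Example

Consider the six hierarchies

{Z₁, C₁} ≫ {Z₂, C₂} ≫ {Z₃, C₃} ≫ {Z₄},

where C₁, C₂, C₃ are the constraints a, b, c in some order. Table 2 is built for the order a, b, c.

**Table 2. A Datum That Excludes One Hierarchy**

| | Z₁ | a | Z₂ | b | Z₃ | c | Z₄ |
|---|---|---|---|---|---|---|---|
| α | 0 | 0 | 1 | 0 | 2 | 0 | 1 |
| β | 0 | 0 | 0 | 1 | 0 | 2 | 0 |

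For that order, the marks cancel in each of the first three strata, and Z₄ selects β. For any other order, the first stratum that has changed selects α. A learner who hypothesizes a, b, c and observes α has excluded one of the six hierarchies.

The general construction must also deal with hypotheses outside the family.

## 3.2 Formal Analysis

Take *markers* Z₁, …, Z_{m+1} and n = N−m−1 *free* constraints. Fix sizes s₁, …, s_m ≥ 0 with sum n. For j ≤ m, call the jth stratum of a hierarchy *well-formed* if it consists of Z_j and exactly s_j free constraints. The targets are the hierarchies with m well-formed strata followed by {Z_{m+1}}.

**(8) Lemma** These n!/(s₁!⋯s_m!) targets form a hidden family.

*Proof*

Let H have strata S₁, S₂, …. Let i ≤ m be the index of its first stratum that is not well-formed. If there is none, H is a target; in that case put i = m+1. For each j < i, set

d(C) = j−i−2 for free C ∈ S_j,  d(Z_j) = s_j(i+2−j).

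Then d(S_j) = 0 for j < i. If i = m+1, complete the vector by setting d(Z_{m+1}) = −1.

If i ≤ m, let ε be 1 if Z_i ∈ S_i, and 0 otherwise. Let S_i contain k free constraints and q markers with index greater than i. Put v = 2·sign(εs_i − k), where sign(0) = 0, and set

- d(C) = v for every remaining free constraint;
- d(Z_i) = 1 − s_i v;
- d(Z_j) = −2 for j > i.

Then

d(S_i) = ε − 2|εs_i − k| − 2q.

This is negative unless q = 0 and k = εs_i. But those equations would make S_i empty if ε = 0, and well-formed if ε = 1. So in every case H selects β.

Now let T ≠ H be a target, with strata T₁, T₂, …. Suppose it first differs from H at an index j < i. The s_j free members of T_j lie outside S₁, …, S_{j−1}. Each has value at least j−i−2, with equality only for members of S_j. Hence d(T_j) > d(S_j) = 0, and T selects α.

Otherwise T shares its first i−1 strata with H. Then i ≤ m, and d(T_i) = (1 − s_i v) + s_i v = 1. Again T selects α. ∎

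The hypothesis strictly prefers the wrong candidate here, and every target has a single optimal candidate. The lemma therefore does not depend on how a tie between outputs is scored.

Taking m = 5 and all s_j = 3 gives N = 21 and 15!/6⁵ = 168,168,000 targets. With (6a), this gives the figure quoted in section 1.2.

**(9) Theorem** Under pooled ties, the class of all hierarchies satisfies

B_N · exp(−O(N ln ln N / ln N)) ≤ E ≤ N² B_N.

In particular, E = ((1+o(1)) N/(e ln N))^N.

*Proof*

For the lower bound, take m = ⌈N/ln N⌉. There are m^n assignments of the free constraints to m strata, and binom(N−2, m−1) possible size vectors. So some size vector gives a hidden family with

ln M ≥ (N−m−1) ln m − ln binom(N−2, m−1)

= N(ln N − ln ln N − 1) + O(N ln ln N / ln N).

The standard estimate for the Bell numbers (de Bruijn 1958) is

ln B_N = N(ln N − ln ln N − 1) + O(N ln ln N / ln N).

The lower bound follows from (6).

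For the upper bound, try the B_N partitions in turn. For each, treat the blocks as single constraints and rank them by procedure (7). On an error, give the procedure an observed optimum w and a hypothesized optimum l, provided the hypothesis strictly prefers l. Abandon the partition after N(N−1)/2 + 1 errors.

Suppose the partition is that of the target. The observed and hypothesized optimal sets each consist of all candidates with one particular vector of pooled marks. On an error these vectors differ, so (w, l) is a correction. By (7), this partition is never abandoned. Each partition tried costs at most N² errors. ∎

**(10) Corollary** Fix b ≥ 2. Under pooled ties, the hierarchies whose strata have at most b members have error complexity N^{(1−1/b)N} · 2^{±O(N)}.

*Proof*

Apply (8) with m = ⌊(N−1)/b⌋ and every s_j = b−1. Let any constraints left over assess no marks. They can be placed singly at the bottom of each target, and deleted from any hypothesis without changing its optima. The family has ((b−1)m)!/((b−1)!)^m members, which gives the lower bound.

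For the upper bound, try only partitions with blocks of size at most b. Such a partition has k ≥ N/b blocks, and there are at most k^N/k! partitions with k blocks. So at most N · N^N/⌈N/b⌉! partitions are tried. ∎

## 3.3 Bounded Numbers of Marks

The construction in (8) uses more and more marks as N grows. Suppose instead that no constraint assesses more than V marks to a candidate. Then there are only (2V+1)^N vectors d. The number of errors can nevertheless be almost as large as this count.

A marker can no longer cancel a whole stratum, so the members of the stratum must cancel each other. Each will have a color, and its value will be its stratum number minus its color.

Fix V, s, m ≥ 1, and put w = 2V+1. Take markers Z₁, …, Z_{m+1}, and write D for Z_{m+1}. Every other constraint C has an integer color κ(C) between 1−V and m+V. The number of constraints of color κ is s times the number of j ∈ {1, …, m} with |j−κ| ≤ V. There are m(ws+1)+1 constraints in all.

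For j ≤ m, call the jth stratum *well-formed* if it consists of Z_j and exactly s constraints of each color j−V, …, j+V. The targets are the hierarchies with m well-formed strata followed by {D}.

**(11) Lemma** These targets form a hidden family, using only vectors with entries between −V and V.

*Proof*

Let H have strata S₁, S₂, …. Each of the first two steps either finds the required input or narrows down the shape of H.

*Step 1: Comparisons.* Suppose C is strictly above C′ in every target, but not in H. Then H departs on ⟨C | C′⟩ and no target does. So assume that H respects all such relations. In particular, D is alone in its bottom stratum.

Suppose C, C′ ≠ D, and C is at least as high as C′ in every target, but strictly below it in H. Then H selects β on ⟨C, D | C′⟩, while every target selects α. So assume that H respects these relations as well.

*Step 2: The first ill-formed stratum.* Let i ≤ m be the index of the first stratum of H that is not well-formed. If H is a target, put i = m+1 and go to Step 3.

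The earlier strata contain the earlier markers and all constraints of color less than i−V. They do not contain Z_i. By Step 1, Z_i is strictly above all later markers and all constraints of color greater than i+V. So S_i can contain only Z_i and constraints of colors i−V, …, i+V.

Suppose S_i has fewer members of color a than of color b, for two of these w colors. Give value 1 to D and to every constraint whose color is congruent to a modulo w. Give value −1 to every constraint whose color is congruent to b, and 0 to all the rest. Every well-formed stratum sums to 0, so all targets select α. But d(S_i) < 0, so H selects β.

So assume that S_i has the same number s′ of each of the w colors. Only s constraints of color i−V remain after the earlier strata, so s′ ≤ s.

Also Z_i ∈ S_i. If s′ = 0, this holds because S_i is nonempty. If s′ > 0, it holds by Step 1, because Z_i is at least as high as every constraint of color i+V in every target. Since S_i is not well-formed, s′ < s.

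*Step 3: The remaining case.* For C ∈ S_j, let λ(C) = min(j, i+1). Set

d(C) = min(V, λ(C) − κ(C)) for colored C with κ(C) ≤ i+V.

Set d(Z_i) = −1, and let all other entries be 0.

For colored C ∈ S_j with j ≤ i, this gives d(C) = j − κ(C). A colored constraint below S_i has κ(C) ≥ i−V. If its color is at most i+V, then d(C) ≥ i − κ(C), with strict inequality unless κ(C) = i−V. In particular, all entries lie between −V and V.

Each S_j with j ≤ i has equally many constraints of each color j−V, …, j+V. Hence d(S_j) = 0 for j < i, and d(S_i) = −1. So H selects β.

Let T ≠ H be a target. Suppose it first differs from H at j < i. Every colored C ∈ T_j has d(C) ≥ j − κ(C), with equality only if C ∈ S_j. The numbers j − κ(C) sum to 0 over T_j. So d(T_j) > 0, and T selects α.

Otherwise T shares its first i−1 strata with H, and i ≤ m. Every colored C ∈ T_i has d(C) ≥ i − κ(C). Since s′ < s, for each of the 2V colors i−V+1, …, i+V some member of T_i lies outside S_i, and for that member the inequality is strict. Thus d(T_i) ≥ 2V − 1 > 0, and T selects α. ∎

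**(12) Theorem** Fix V ≥ 1, and restrict (4) to systems in which no constraint assesses more than V marks to a candidate. Under pooled ties, the class of all hierarchies satisfies

(2V+1)^{N − O(√N log N)} ≤ E ≤ (2V+1)^N.

In particular, E = 3^{N−o(N)} for binary constraints.

*Proof*

Take s = ⌈√N⌉ and m = ⌊(N−1)/(ws+1)⌋, and treat leftover constraints as in (10). Each of the m−2V colors V+1, …, m−V has ws members. These can be distributed among their w strata, independently of the other colors, in

(ws)!/(s!)^w ≥ w^{ws}/(ws+1)^w

ways. Since ws(m−2V) = N − O(√N) and m = O(√N), the lower bound follows from (6) and (11).

For the upper bound, note that each error reveals the target's verdict on a pair of candidates which the hypothesis judges differently. If some hypothesized optimum is not observed, pair it with any observed optimum. The target strictly prefers the latter, and the hypothesis does not. Otherwise the hypothesized set is a proper subset of the observed set, and there is a pair which ties under the target but not under the hypothesis.

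Record the vector d of the pair, with the target's verdict. Then choose a hierarchy that agrees with all records. Each error records a new vector, and there are at most (2V+1)^N vectors. ∎

# Chapter 4. Learning: Local Ties

## 4.1 The Main Idea

Let A and B be tied, and consider the candidates in Table 3.

**Table 3. A Tie That Detects the Presence of a Candidate**

| | A | B |
|---|---|---|
| α | 0 | 2 |
| v | 1 | 1 |
| u | 2 | 0 |

If all three candidates reach the stratum {A, B}, it keeps α and u. This is the collective harmonic bounding of Samek-Lodovici and Prince (1999). If u has been eliminated earlier, the stratum keeps α and v.

The fate of v therefore records whether u violated some higher constraint, without recording which one. A later tie can combine several such records, so that the output reveals only whether all the tests succeeded.

## 4.2 Formal Analysis

Take constraints A₁, B₁, …, A_t, B_t and D, together with n = N−2t−1 *free* constraints. Fix sizes n₀, …, n_t ≥ 0 with sum n. For each division of the free constraints into sets R₀, …, R_t of these sizes, take the target

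R₀ ≫ {A₁, B₁} ≫ R₁ ≫ … ≫ {A_t, B_t} ≫ R_t ≫ D.

Here each R_j is totally ranked in a fixed order, so the t pairs are the only ties.

**(13) Lemma** These n!/(n₀!⋯n_t!) targets form a hidden family. The inputs used have at most N candidates and at most two marks per constraint and candidate. On each of them, every target has a single optimal candidate.

*Proof*

The default is always {α}. On ⟨P | Q⟩, the decision is made by the highest stratum that meets exactly one of P and Q. If there is no such stratum, both candidates survive.

Given a hierarchy H, use the first of the following cases that applies.

1. Some C ≠ D is not strictly above D. Use ⟨C | D⟩.
2. Some A_j is strictly above B_j. Use ⟨B_j, D | A_j⟩. If instead B_j is strictly above A_j, exchange their roles.
3. Some A_j is not strictly above A_{j+1}. Use ⟨A_j | A_{j+1}⟩.
4. A free constraint C shares a stratum with A_j and B_j. Use ⟨C, A_j | B_j, D⟩.

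In each case H departs, and every target selects α alone.

If none applies, the pairs {A_j, B_j} are strata of H, they occur in the correct order, and {D} is the bottom stratum. Call a hierarchy with these properties *well-shaped*. For such a hierarchy G, let U_j(G) be the set of free constraints above {A_j, B_j}. In every target this set has size k_j = n₀ + … + n_{j−1}.

Suppose |U_i(H)| < k_i for some i. Let P consist of the free constraints outside U_i(H). Every target ranks some member of P above A_i, and so selects α on ⟨P | A_i⟩. But H selects β.

It remains to treat the case in which |U_j(H)| ≥ k_j for all j. Choose an i with |U_i(H)| > k_i if there is one, and otherwise put i = t. Form an input with the candidates

α;  v₁, …, v_i;  u₁, …, u_{i−1};  b_C for each C ∈ U_i(H).

The only marks are the following.

- Each free constraint outside U_j(H) assesses one mark to u_j. Each C ∈ U_i(H) assesses one mark to b_C.
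- For j < i, the pair (A_j, B_j) assesses (1,1) to v_j, (2,0) to u_j, and (0,2) to all other candidates.
- The pair (A_i, B_i) assesses (1,1) to v_i. It assesses (2,0) to v₁, …, v_{i−1} and to every b_C, and (0,2) to all other candidates.
- D assesses 0 marks to v_i, 1 to α, and 2 to all other candidates.

Evaluate this input under any well-shaped G. The candidate α survives until D. Since α violates no free constraint, a stratum of free constraints removes exactly the candidates that violate one of its members. For j ≤ i, the jth pair can remove only v_j, and it does so exactly when a candidate with marks (2,0) is present. Later pairs remove nothing.

For j < i, the candidate u_j reaches the jth pair exactly when U_j(G) ⊆ U_j(H). So v_j reaches the ith pair exactly when this inclusion fails. The candidate b_C reaches the ith pair exactly when C ∉ U_i(G). Therefore v_i survives the ith pair if and only if

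U_j(G) ⊆ U_j(H) for all j < i, and U_i(H) ⊆ U_i(G).

If this condition holds, D selects v_i. Otherwise D selects α.

The condition holds for G = H, so H departs. If |U_i(H)| > k_i, it holds for no target. Otherwise i = t, and every U_j(H) has size k_j. A target G that satisfies the condition must then have U_j(G) = U_j(H) for all j, and there is only one such target. ∎

**(14) Theorem** Let t ≥ 1 and N ≥ 2t+1. Under local ties, the class of hierarchies with exactly t tied pairs and no other ties satisfies

½((t+1)^N N^{−3t−1} − 1) ≤ E ≤ (t+1)^N N^{2t+2}.

*Proof*

There are (t+1)^n divisions of the free constraints, and at most N^t size vectors. So (13) gives a hidden family with

M ≥ (t+1)^{N−2t−1}/N^t ≥ (t+1)^N N^{−3t−1}.

The lower bound follows from (6), and is trivial if M = 1.

For the upper bound, define the *skeleton* of a target to be its sequence of tied pairs, together with the unordered sets R₀, …, R_t of untied constraints before, between and after them. There are at most N^{2t}(t+1)^N skeletons. Try them in turn, ranking each R_j by its own copy of procedure (7). Abandon a skeleton after N(N−1)/2 + 1 errors.

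On an error, choose an observed optimum w. If the hypothesis discards w within some R_j, take a candidate l which survives the hypothesis through R_j, and give (w, l) to that copy of the procedure.

Suppose the skeleton is correct. Follow the target and the hypothesis through R₀, the first pair, R₁, and so on, up to the first block after which their survivors differ. This block must be some R_j, since the pairs act identically.

Both hierarchies enter R_j with the same survivors. Each keeps all the survivors with one particular vector of marks on R_j. These vectors differ, and the target's vector is that of w. So the hypothesis discards w within R_j, and (w, l) is a correction.

By (7), the correct skeleton is never abandoned. Each skeleton tried costs at most N² errors. ∎

**(15) Corollary** Under local ties, the class of all hierarchies has error complexity N^{N−o(N)}.

*Proof*

Taking t = ⌈N/ln N⌉ in (14) gives ln E ≥ N ln N − N ln ln N − O(N). Conversely, there are at most N^N hierarchies, and a learner can try them in turn. ∎

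# Chapter 5. Learning: Permuting Ties

Permuting ties also force exponentially many errors, but they cannot force factorially many. The reason is that every error reveals a fact about a single set of constraints, and there are only 2^N such sets.

## 5.1 The Lower Bound

Let r be the least integer with binom(r, ⌊r/2⌋) ≥ N, and assume that N is large enough that n = N−r ≥ 2. Take r *markers* and n *free* constraints, and put k = ⌊n/2⌋.

There is one target for each set U of k free constraints. Its top stratum consists of U and the markers. Its second stratum contains the rest.

**(16) Lemma** These binom(n, k) targets form a hidden family, using binary constraints and at most N candidates per input.

*Proof*

Let H be a hierarchy. If two markers Z and Z′ lie in different strata of H, use ⟨Z | Z′⟩ with default {α, β}. Then H departs and no target does.

Otherwise, let U(H) be the set of free constraints in or above the stratum of the markers. Suppose |U(H)| < k. Let P consist of the other free constraints, and let Z be a marker. Use ⟨P | Z⟩, again with default {α, β}. The top stratum of every target meets P, so no target departs. But H selects only β.

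Finally, suppose that U(H) has a subset P of size k. Assign to each C ∈ P a different set M_C of ⌊r/2⌋ markers. Form an input with a candidate x, and a candidate y_C for each C ∈ P.

- The candidate x violates every marker once.
- The candidate y_C violates C once, and every marker outside M_C once.

There are no other marks. The default is the set of all the y_C.

Every y_C is optimal in every target, because ranking M_C first selects it. If the target has U ≠ P, choose C ∈ P outside U. On the top stratum, the marks of y_C are then a proper subset of those of x, so x is not optimal. Thus only the target with U = P can depart.

The hierarchy H has a refinement that places all of P above all the markers. This refinement selects x, so H departs. ∎

## 5.2 The Upper Bound

A *cut* of a hierarchy is the union of its first j strata, for some j ≥ 0. An *initial set* is the set of constraints in an initial segment of one of its refinements.

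For a given input, call a set of constraints *good* for a candidate x if x is optimal under some ordering of that set, with all other constraints ignored. The next lemma expresses the antimatroid structure described by Merchant and Riggle (2016).

**(17) Lemma** Suppose P ⊆ Q, and Q is good for x. Then any ordering of P under which x is optimal can be continued to an ordering of Q under which x is optimal. Consequently, x is optimal under a hierarchy with permuting ties if and only if every cut is good for x.

*Proof*

Let x be optimal under the ordering σ of Q. Continue the given ordering of P with the remaining constraints of Q, in the order σ. A competitor that differs from x on P loses within P. A competitor that agrees with x on P is compared with x just as it is under σ. This proves the first statement.

If every cut is good for x, applying the first statement to successive cuts produces a refinement under which x is optimal. Conversely, such a refinement shows that every cut is good. ∎

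**(18) Lemma** From an error of a hypothesis H on a target T, the learner can identify either a cut of H that is not a cut of T, or an initial set of H that is not an initial set of T.

*Proof*

Let W be the observed set. Suppose first that some x ∈ W is not optimal under H. By (17), some cut of H is not good for x, and this set is not a cut of T.

Otherwise some x ∉ W is optimal under a refinement σ of H. No member of W agrees with x on all constraints, since x would then belong to W. Let Q be the shortest initial segment of σ on which no member of W agrees with x. It is nonempty, because W is nonempty. Let C be its last constraint.

By the choice of Q, some y ∈ W agrees with x on Q∖{C} and differs from x on C. Since x is optimal under σ, the constraint C prefers x to y.

Suppose that Q is an initial set of T. Let P be the largest cut of T contained in Q, so that Q∖P lies within the next stratum. The set P is good for y. It cannot contain C, since x would then beat y under every ordering of P. So x and y agree on P.

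Choose a refinement of T under which y is optimal. It begins with an ordering of P under which x is also optimal. Since Q is good for x, (17) continues this to an ordering of Q under which x is optimal. That ordering can in turn be continued to a refinement of T.

An optimal candidate of this refinement belongs to W and agrees with x on Q. This contradicts the choice of Q. So Q is an initial set of H but not of T. ∎

**(19) Theorem** Under permuting ties, and for all sufficiently large N, the class of all hierarchies satisfies

2^N/N² ≤ E ≤ 2^{N+1}.

*Proof*

In section 5.1, 2^r = O(N √(log N)). The family in (16) therefore has Ω(2^N/(N^{3/2} √(log N))) members, and (6) gives the lower bound.

For the upper bound, keep a list of sets known not to be cuts of the target, and a list of sets known not to be initial sets of the target. Always hypothesize a hierarchy that respects both lists. One exists, since the target does. By (18), each error adds a new set to one of the lists, and each list holds at most 2^N sets. ∎

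# Chapter 6. Conclusions

## 6.1 Other Work on Ties and Error Bounds

Broihier (1995) examined extensions of Constraint Demotion to local ties. Boersma (2009) showed that pooling marks in the learner's hypotheses can prevent Error-Driven Constraint Demotion from reaching a correct total ranking, and that permuting ties repair the algorithm. His targets are total rankings, whereas the targets here contain ties.

For total rankings, Magri (2012) discusses the tightness of the quadratic bound for demotion-only learning. Riggle (2008) obtains O(N log N) errors by predicting with a vote over consistent rankings. Eisner (2000) proves computational hardness for several ranking problems, including ranking from incompletely observed forms.

The closest hardness result for pooled ties comes from preference modeling. Wilson, George and O'Sullivan (2015) study lexicographic models in which equally important criteria are combined. They show that preference inference is coNP-complete even when at most two criteria may be tied, and that it takes polynomial time when the partition is known. Their theorem concerns running time. The bounds (9) and (10) concern the information that errors supply, and they hold with unlimited computation. No published superpolynomial lower bound on the number of errors for tied targets is known to the author.

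## 6.2 What Has Been Shown

The quadratic error bound of Constraint Demotion does not survive any of the three interpretations of ties. For pooled ties, Constraint Demotion can order the strata, but finding them is almost as costly as exhaustive search. For a fixed number of locally tied pairs, it can order the constraints between the ties, but deciding which constraints belong there is, up to a polynomial factor, as costly as exhaustive search. For permuting ties, the cost is essentially the number of sets of constraints.

The assumptions on the learner cannot simply be dropped. There are at most N^N hierarchies, so a learner that predicts by a vote over the consistent ones makes at most N log₂ N errors (Littlestone 1988). Its predictions need not come from any one hierarchy. A learner that draws a fresh, uniformly random consistent hierarchy for every datum makes at most N ln N expected errors on any fixed sequence (Maass 1991). It learns from its successes as well as its errors, and so is neither deterministic nor error-driven.

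Like Tesar's theorem, the results count all the errors made in the course of learning. In (6b) these errors may be very infrequent. The lower bounds therefore do not rule out finding an approximately correct hierarchy from a polynomial number of random examples. They also concern constructed systems, and a particular linguistic constraint set may be easier.

## 6.3 Remaining Questions

The bounds in (9) differ by a factor exp(O(N ln ln N / ln N)), and it is open whether the Bell number is correct to within a polynomial factor. For unrestricted local ties, (15) determines only the leading term of ln E. It would also be useful to identify conditions on linguistically motivated constraints that exclude large hidden families.
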